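# Replaying Arbitrary Plans with a Connected Mobile Sensor Network: Tight Guarantees for Point Agents in Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time a sensor team can lose by staying connected. The team consists of $n$ unit-speed point agents with communication range $r_c$, which start together in a convex region of diameter $D$ in $\mathbb R^d$, $d\ge2$. We prove that a connected chain can replay any plan, spending at least as much time in every set, with slowdown
$$O_d\Big(\min\Big\{n,\ 1+\frac{D}{r_c\,n^{1/(d-1)}}\Big\}\Big).$$
This bound is tight in the worst case for all $n$, $D$ and $r_c$. In the plane, connectivity therefore costs only a constant factor up to $D=nr_c$, and the factor tends to one when $D$ is small compared with both $nr_c$ and the plan's duration. For convex planar regions of any size, we obtain a polynomial-time constant-factor approximation for visiting given sites with a connected team of any size. We then treat planar Bayesian search with fused measurements and false alarms. Under two local conditions on the sensor, our planner confirms the target within a constant factor of the least expected time in which any connected planner can first sense it, plus a footprint term and a logarithmic term. This holds for every positive prior. Collisions and obstacles are not modeled.

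## I. INTRODUCTION

Search, inspection and monitoring all benefit from spreading sensors out, while pooling measurements requires the sensors to stay in contact. Ziavras, Zhang, Sundaram and Brinton [1] identify this conflict as a central difficulty of belief-driven search. They prove that the belief concentrates on the target if the planner meets a revisiting condition, which they test empirically. Their work raises two questions. How much does connectivity actually cost? Can a tractable connected planner compete with the best possible one?

**Key Challenges.** Two obstacles stand in the way.

*1. Uneven work.* Take a square of side $D=nr_c$ containing a $\sqrt n\times\sqrt n$ grid of small hot spots, each needing $D$ units of agent time. Unconstrained agents finish in time $O(D)$. A tight cluster needs $\Omega(\sqrt nD)$ for travel alone. An evenly spaced line of length $D$ also needs $\Omega(\sqrt nD)$, because only $O(\sqrt n)$ of its agents work at once. A fast connected team must bunch and stretch with the work, which may be uneven at many scales.

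*2. Fusion and feedback.* Rescheduling a plan changes which measurements are simultaneous, and hence which cells are sensed. False alarms also delay individual agents, and connectivity passes those delays to their neighbors.

**Main Contributions.** All results concern point agents with a common start in a convex region.

- **Tight Replay Bound:** We determine the worst-case cost of connectivity in every dimension $d\ge2$, up to a factor depending only on $d$ (Theorem V.3). Agents spread evenly over a square are connected only if $D=O(r_c\sqrt n)$. Yet every planar plan can be replayed with constant slowdown until $D$ reaches $nr_c$, the length of the outstretched team.
- **Reduction to One Agent:** In the plane, the optimal connected time to visit a finite set equals, up to absolute constants, its radius plus its spanning-tree length in an explicit metric. A matching plan is computable in polynomial time (Theorem V.6).
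- **Search Under Every Prior:** In the planar sensing model of [1], we give a connected planner whose belief converges without a revisiting assumption. Its expected confirmation time is within a constant factor of the optimal first-look time, plus two explicit terms (Theorem V.9). We assume a bounded sweep width and an informative pass over a footprint (Assumption III.1). The factor depends only on the constant in these conditions.

## II. RELATED WORKS

Potential-field and primal-dual controllers preserve connectivity [1], [2], but do not compare mission time with the optimum. On general graphs, connected planning is computationally hard [3]–[5]. Heuristics exist for convex grids and for routing [5], [6], and Wang and Hu [7] study the increase in total distance traveled. Hwang et al. [8] define a per-step price of connectivity, which enters their guarantee as an instance-dependent parameter.

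The closest guarantees address two agents or prescribed endpoints. Hari et al. [9] give a 3.75-approximation for the combined travel and communication cost of two vehicles. Filtser et al. [10] study pairs of routes that stay close. Fekete et al. [11] reconfigure a connected grid swarm between two given shapes of sufficient scale with constant stretch. Unlike us, they avoid collisions. We know of no earlier tight replay bound, nor of an approximation factor independent of $n$ for the time to visit planar sites under continuous connectivity.

Classical search theory allocates effort without path constraints [12], and adding those constraints makes the problem NP-hard [13]. Our search planner uses the doubling and greedy covering scheme of minimum-latency routing [14], [15], together with orienteering [16] and Wald's sequential test [17].

Our geometric step is a lattice form of Minty's observation that the identity plus a monotone map is expanding [18]. Sums of the identity and a transport map also underlie McCann's proof of the Brunn–Minkowski inequality [19]. The new step is to read the expanded coordinates as an agent index and a time. We also use McShane's extension formula [20], local synchronization [21], tour splitting [22], and a counting argument from greedy lattice animals [23].

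## III. PROBLEM FORMULATION

### A. Plans and Connectivity

Let $X\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $o\in X$. A *plan* of duration $T$ consists of $n$ curves $x_i:[0,T]\to X$ of speed at most one, with $x_i(0)=o$. Agents may coincide.

A plan is *connected* if the graph joining agents within distance $r_c$ is connected at all times. It is a *chain* if $\|x_i-x_{i+1}\|\le r_c/2$ for all $i$ at all times. Our algorithms produce chains, while our lower bounds hold for all connected plans.

Chains also satisfy the determinant constraint of [1] for every margin $\zeta\le n/2$. Each agent has sigmoid weight at least $1/2$ to each of its two predecessors (agent 2 has one). Letting each agent choose one of them as its parent gives spanning trees of total weight at least $1/2$, so the determinant is at least $n/2$.

### B. Replay

The *occupation measure* of a plan is
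$$\mu_x(E)=\sum_i\int_0^T\mathbf 1\{x_i(t)\in E\}\,dt.$$
A plan $x'$ *replays* $x$ if $\mu_{x'}\ge\mu_x$. It then visits every point that $x$ visits. For any sensor variance function $f$, it also accumulates at least as much precision $\int f(\|q-z\|)^{-1}\mu(dz)$ at every point $q$. Order and simultaneity need not be preserved. We write
$$R=nr_c,\qquad \Pi=\min\Big\{n,\ 1+\frac{D}{r_c\,n^{1/(d-1)}}\Big\}.$$

### C. Sensing and Search Objective

For search we take $d=2$ and use the sensing model of [1]. The target $p$ lies in one of $c$ cells, which are points of $X$. It is drawn from a prior $\phi(\cdot,0)$. Reports arrive every $\Delta$ time units.

The sensors share a continuous, positive, non-decreasing variance function $f$. A cell $q$ is *sensed* when its miss probability is at most $\delta$. This means that the fused precision $\sum_i1/f(\|q-x_i\|)$ reaches a threshold $\theta>0$, or equivalently
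$$\sum_i g(\|q-x_i\|)\ge1,\qquad g(s)=\min\{1,\ 1/(\theta f(s))\}.\tag{1}$$
Each sensed cell gives a binary report, called a *look*. An empty cell reports 1 with probability $P_{fa}$. The target reports 1 with a configuration-dependent probability $P_d\in[1-\delta,1)$. The shared belief $\phi(\cdot,t)$ is the Bayesian posterior. Put
$$\beta=-\log\Big(\sqrt{P_{fa}(1-\delta)}+\sqrt{(1-P_{fa})\delta}\Big),\qquad r_n=\sup\{s:ng(s)\ge1\}.$$
Thus $r_n$ is the sensing radius of the gathered team.

**Assumption III.1.** There are $a\in(0,r_c]$ and $A\ge1$ such that:

- **(A1)** Reports are independent given the past and the target, $0<P_{fa}<1-\delta$, and the prior is positive.
- **(A2)** $g(a)=1$ and $\int_0^\infty g(s)\,ds\le Aa$.
- **(A3)** $\Delta\big(1+\log(4M)/\beta\big)\le Aa$, where $M$ is the largest number of cells in a disc of radius $a$.

Condition (A2) says that one agent senses a disc of radius $a$ and has sweep width $O(a)$. Condition (A3) says that testing such a disc at a constant error level takes about as long as crossing it, or less. Neither involves $n$, $D$, the prior or the required confidence. Since $sg(s)\le Aa$, we have $a\le r_n\le AR$.

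A *planner* may randomize and use all past reports. Let $\sigma$ be the first time that $p$ is sensed. Let $\sigma_{\rm conn}$ and $\sigma_{\rm free}$ be the infima of $\mathbb E\sigma$ over connected planners and over all planners. Given $\eta\in(0,1)$, the *confirmation time* $\tau$ is the time of the first look at $p$ after which $\phi(p,t)\ge1-\eta$. Every connected planner has $\mathbb E\tau\ge\sigma_{\rm conn}$.

## IV. ALGORITHM METHODOLOGY

### A. Unfolding and Sweeping

Write $[u]=\{1,\dots,u\}$. Take points $q_1,\dots,q_m\in\{0,\dots,b\}^d$, with repetitions allowed, and a box $K=\prod_e[u_e]$ with at least $m$ points. Solve the assignment problem
$$\max\Big\{\sum_j\langle q_j,w_j\rangle:\ w_1,\dots,w_m\in K\text{ distinct}\Big\}.\tag{2}$$
Define the *unfolded points* $y_j$, and a map $F:\mathbb Z^d\to\{0,\dots,b\}^d$ with coordinates $F^e$, by
$$y_j=q_j+w_j,\qquad F^e(z)=\min\Big\{b,\ \min_j\big(q_j^e+\|z-y_j\|_1\big)\Big\}.\tag{3}$$

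A *job of scale $h$* is a curve in $X$ of speed at most one and duration at most $h$. Algorithm 1 runs a lawnmower sweep over the unfolded jobs and maps it back through $F$.

**Algorithm 1: Sweep**

*Input:* A cube $Q$, written as $[0,\ell]^d$, and $m\ge1$ jobs of scale $h\le\ell$ that start in $Q$. The team begins and ends gathered at given points of $Q\cap X$.

1. **Round.** Set $b=\lceil\ell/h\rceil$. Round the start of job $j$ down to $hq_j$, with $q_j\in\{0,\dots,b\}^d$.
2. **Assign roles.** Set $J=\lceil12\sqrt d\,h/r_c\rceil$ and $k=\lceil n/J\rceil$. Agents $1,J+1,\dots,(k-1)J+1$ are *workers*. The agents between two workers stay evenly spaced on the segment joining them. Agents after the last active worker move with it.
3. **Unfold.** Set $u=\max\{b,\lceil k^{1/(d-1)}\rceil\}$. Apply (2) and (3) with $K=[u]^{d-1}\times[\lceil m/u^{d-1}\rceil]$. Call the first $d-1$ coordinates of a lattice point $z$ its *lane*, the last its *slot*, and $hF(z)$ its *anchor*. There are $W=(u+b)^{d-1}$ lanes and $H=b+\lceil m/u^{d-1}\rceil$ slots.
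4. **Form passes.** Order the lanes so that consecutive lanes are lattice neighbors. Split them into consecutive groups of $k$, the last possibly smaller. Each group is handled in one *pass*, with its lanes assigned to the workers in order.
5. **Run each pass.** Interpolate linearly to the configuration with the workers at their slot-0 anchors. For $s=1,\dots,H$, each worker waits until it and its adjacent workers have finished slot $s-1$. It then moves to its slot-$s$ anchor. If its lattice point is some $y_j$, it travels to job $j$, performs it, and returns to the anchor.
6. **Finish.** Interpolate linearly to the final gathering point.

Throughout, the actual positions are the nearest-point projections of these positions onto $X$.

### B. Planar Tours

Tile the plane by half-open squares of side $R$, one of them centered at $o$. Let $\bar z$ be the center of the tile containing $z$, and define the metric
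$$\omega(z,z')=\frac{\|z-z'\|}{n}+\|\bar z-\bar z'\|.\tag{4}$$
For finite $S\subset X$, let $\operatorname{mst}(S)$ and $\operatorname{mst}_\omega(S)$ be the minimum spanning tree lengths of $S\cup\{o\}$ in the Euclidean metric and in $\omega$. Put
$$\operatorname{rad}(S)=\max_{z\in S\cup\{o\}}\|z-o\|,\qquad \Phi(S)=\operatorname{rad}(S)+\operatorname{mst}_\omega(S).$$
The function $\Phi$ is subadditive under unions.

**Algorithm 2: Tour of $S$** (no motion is needed if $S\subseteq\{o\}$)

1. Double and shortcut a minimum $\omega$-spanning tree to obtain a closed tour from $o$. Split it into maximal *runs* of consecutive points in one tile.
2. Set $\ell=\min\{R,2\operatorname{rad}(S)\}$ and $h=\ell/n$. Each run lies in a square of side $\ell$.
3. Cut each run's polygonal line into jobs of length $h$, the last possibly shorter. Assign each site to one job containing it, and discard jobs with no assigned site.
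4. Sweep the runs in order with Algorithm 1. Travel between runs as a gathered team.

### C. Search

Choose a maximal set of cells with pairwise distances at least $a$, and call them *stations*. Assign each cell to a nearest station. The cells assigned to a station form its *patch*. A patch has at most $M$ cells, and an agent at the station senses all of them.

We use the following result [16]. Given a finite metric, a root, polynomially bounded integer prizes and a length budget, one can find in polynomial time a path from the root, within the budget, that collects at least $1/4$ of the optimal prize. For real prizes on $N$ reachable vertices, rounding down to multiples of $1/(2N)$ times the largest prize gives the factor $1/8$.

**Algorithm 3: Search**

Start with $S_{-1}=\emptyset$. In phase $j=0,1,\dots$, put $L_j=2^ja$ and do the following.

1. **Select.** Run orienteering 16 times on the stations within Euclidean distance $L_j$ of $o$, with metric $\omega$, root $o$ and budget $2L_j$. A station's prize is the prior mass of its patch, or zero once it has been selected. Add the selected stations to $S_{j-1}$ to form $S_j$.
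2. **Tour.** Run Algorithm 2 on $S_j$. At each station, the assigned worker pauses for a test.
3. **Test.** On arrival, set $\Lambda(q)=1$ for each cell in the patch. Multiply $\Lambda(q)$ by $(1-\delta)/P_{fa}$ after a report of 1, and by $\delta/(1-P_{fa})$ after a report of 0. A cell is *cleared* once $\Lambda(q)\le1/16$. If clearing all cells takes $N$ looks, leave $N\Delta$ time units after arrival.

The shared belief is updated with all reports, including those received outside tests.

## V. ANALYSIS

Implied constants depend only on $d$ in Section V-A. They are absolute in Section V-B unless stated otherwise, and depend only on $A$ in Section V-C.

### A. Proof of the Replay Bound

**Lemma V.1 (Unfolding).** *The $y_j$ in (3) are distinct points of $\prod_e[u_e+b]$. Moreover, $F(y_j)=q_j$ and $\|F(z)-F(z')\|_\infty\le\|z-z'\|_1$.*

*Proof.* Exchanging $w_i$ and $w_j$ cannot increase (2), so $\langle q_i-q_j,w_i-w_j\rangle\ge0$. Hence
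$$\|y_i-y_j\|^2\ge\|q_i-q_j\|^2+\|w_i-w_j\|^2.$$
The second term shows that the $y_j$ are distinct, and they lie in the stated box by definition. The first term gives $q_j^e+\|y_i-y_j\|_1\ge q_i^e$, so $F^e(y_i)=q_i^e$. Finally, each $F^e$ is a minimum of functions that are 1-Lipschitz for $\|\cdot\|_1$. ∎

**Lemma V.2 (Sweep time).** *Algorithm 1 performs every job in its own worker-slot. It maintains a chain and the speed limit, even if workers pause arbitrarily. Without pauses, its duration is*
$$O\Big(\ell+\frac hk\big(m+(\ell/h)^d\big)\Big),\qquad\text{where}\quad \frac nk=O\big(\min\{n,\,1+h/r_c\}\big).\tag{5}$$

*Proof.* The first claim follows from Lemma V.1.

A worker is always within $(\sqrt d+1)h$ of the anchor of the slot it most recently started. By the waiting rule, these slot numbers differ by at most one for adjacent workers. Their anchors are therefore within $2\sqrt d\,h$, and the workers are within
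$$(4\sqrt d+2)h\le6\sqrt d\,h\le Jr_c/2.$$
So the evenly spaced agents form a chain. Their positions are fixed convex combinations of worker positions, so they obey the speed limit. Chain configurations form a convex set, so linear interpolation preserves them. Projection onto $X$ is 1-Lipschitz and fixes the jobs.

A slot takes at most $(3\sqrt d+2)h$, and an interpolation takes $O(\ell)$. A pass therefore takes $O(hH)=O(\ell+hm/u^{d-1})$. Since $W\ge k$, there are at most $2W/k$ passes. The bounds $W\le(2u)^{d-1}=O(b^{d-1}+k)$ give the stated duration. Finally, $n/k\le\min\{n,J\}$. ∎

**Theorem V.3 (Cost of connectivity).** *Let $d\ge2$.*

*(i) Every plan of duration $T$ is replayed by a chain plan of duration $O(\Pi T)$.*

*(ii) For all $n$, $D$ and $r_c$, there is a plan of duration $T=2D$ in a cube of diameter $D$ such that every connected plan visiting the same points has duration $\Omega(\Pi T)$.*

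*(iii) If $d=2$ and $D\le\min\{T,nr_c\}$, the duration in (i) can be taken to be*
$$\Big(1+O\Big(\big(D/\min\{T,nr_c\}\big)^{1/3}\Big)\Big)T.$$

*Proof.* (i) The plan lies in the cube of side $\ell=2\min\{D,T\}$ centered at $o$. Put $h=\ell n^{-1/(d-1)}$ and cut the trajectories into $m\le n(T/h+1)$ jobs. Then $hm\le3nT$ and $h(\ell/h)^d=n\ell\le2nT$. By (5), the sweep takes $O(Tn/k)=O(\Pi T)$. Distinct jobs use distinct worker-slots, so the new occupation measure dominates the old one.

(ii) Let $X=[0,\ell]^d$ with $\ell=D/\sqrt d$, and let $o=0$. Put $v=\lfloor n^{1/(d-1)}\rfloor$ and $s=\ell/v$. The $v^d$ sites of $s[v]^d$ lie on $v^{d-1}\le n$ parallel lines. One agent per line visits all of them within time $2D$.

Suppose that a connected plan visits them in time $T'$. Reaching the far corner requires $T'\ge D\ge s$. At the start of any time interval of length $s$, the agents lie on a tree of length less than $nr_c$. Every site visited in that interval is within $s$ of the tree. The tree is covered by $O(1+nr_c/s)$ balls of radius $s$, so only $O(1+nr_c/s)$ sites are visited in the interval. Since $v^{d-1}=\Omega(n)$,
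$$T'=\Omega\Big(\frac{s\,v^d}{1+nr_c/s}\Big)=\Omega\big(D\min\{n,s/r_c\}\big).$$
Together with $T'\ge D$ and $s\ge\ell n^{-1/(d-1)}$, this proves (ii).

(iii) Put $\varepsilon=(D/\min\{T,nr_c\})^{1/3}$. By (i), we may assume that $\varepsilon$ is below a small absolute constant. If $D\le r_c/2$, the plan is already a chain. Otherwise $\varepsilon^3n>1/2$, so $\varepsilon n\ge1$. Set
$$s=\frac D{\varepsilon n},\qquad h=\frac s\varepsilon,\qquad b=\lceil\varepsilon n\rceil.$$
Then $h\le\varepsilon r_c$ and $nh\le\varepsilon T$.

Cut each trajectory into at most $T/h+1$ pieces of duration at most $h$. Enclose $X$ in a square of side $D$, and round both endpoints of each piece down to a grid of spacing $s$. Call the pair of rounded endpoints the *type* of the piece. There are $O(b^2\varepsilon^{-2})=O(n^2)$ types.

Pair up pieces of the same type, pairing any leftover piece with a copy of itself. A worker at the rounded start can trace one piece forward, trace its partner backward, and return, in time $2h+O(s)$. The number of pairs is $m\le nT/(2h)+O(n^2)$.

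Apply Lemma V.1 to the rounded starts, with $K=[n-b]\times[\lceil m/(n-b)\rceil]$. This gives $n$ lanes. Run a single pass as in Algorithm 1, with anchors $sF(z)$ and with every agent a worker. Adjacent agents stay within $O(h)\le r_c/2$. Each slot takes at most $2h(1+O(\varepsilon))$, and the number of slots is
$$b+\Big\lceil\frac m{n-b}\Big\rceil\le(1+O(\varepsilon))\frac T{2h}+O(n).$$
Including deployment, the duration is $(1+O(\varepsilon))T+O(nh+D)=(1+O(\varepsilon))T$. ∎

Many missions also require a link to a base station [4], [5]. Points farther than $nr_c$ from the base are then unreachable. The next result shows that any fixed fraction of spare agents gives constant slowdown.

**Corollary V.4 (Base station).** *Let $d=2$ and $1\le n'<n$, and suppose that $X$ lies within distance $(n-n')r_c$ of $o$. Every plan of duration $T$ can be replayed in time $O(Tn/n')$ with all agents connected to a fixed node at $o$.*

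*Proof.* Let $n'$ agents sweep the jobs from the proof of Theorem V.3(i). Here $h=\ell/n\le4r_c$, so $k=\Omega(n')$, and (5) gives time $O(Tn/n')$. Keep the other agents evenly spaced between $o$ and the first agent of the chain. ∎

### B. Reduction to a Single Agent

From now on $d=2$. We use the standard fact that points on a connected network of length $L$ have a spanning tree of length at most $2L$.

**Lemma V.5 (Two scales).** *Suppose that $\operatorname{rad}(S)\le L$ and $\operatorname{mst}(S)\le nL$. Suppose also that $S$ lies within $\lambda R$ of a curve of length at most $L$ starting at $o$. Then $\Phi(S)=O_\lambda(L)$.*

*Proof.* If $L<R/2$, all points lie in the central tile, and $\operatorname{mst}_\omega(S)=\operatorname{mst}(S)/n\le L$.

Otherwise, mark the curve at arclengths $0,R,2R,\dots$. There are at most $3L/R$ marks, and each point of $S\cup\{o\}$ is within $(\lambda+1)R$ of one. So these points occupy $O_\lambda(L/R)$ tiles. Choose one point from each occupied tile, and join the chosen points in the order of their marks. Since $\omega(z,z')\le2\|z-z'\|+\sqrt2R$, this path has $\omega$-length $O_\lambda(L)$.

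The points within one tile are joined by the tile's boundary together with the part of the Euclidean minimum spanning tree inside it. Hence the occupied tiles have internal spanning trees of total Euclidean length $O_\lambda(nL+L)$. Within a tile, $\omega$ divides lengths by $n$. Adding these trees to the path proves the claim. ∎

**Theorem V.6 (Optimal connected tours).** *For every finite set $S$ in a convex planar region, the least duration of a connected plan visiting $S$ is $\Theta(\Phi(S))$. Algorithm 2 attains this order with a chain that returns to $o$. Its running time is polynomial in $n$ and $|S|$.*

*Proof.* Suppose that a connected plan visits $S$ in time $T$. Then $\operatorname{rad}(S)\le T$ and $\operatorname{mst}(S)\le2nT$, and $S$ lies within $R$ of the path of agent 1. Lemma V.5 gives $\Phi(S)=O(T)$.

The tour in Algorithm 2 has $\omega$-length at most $2\Phi(S)$. Each change of tile costs at least $R$, so there are at most $1+2\Phi(S)/R$ runs. Since $h=\ell/n\le r_c$, each sweep has $k\ge n/17$. A run of Euclidean length $E$ gives at most $1+E/h$ jobs, so by (5) it takes $O(\ell+E/n)$.

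The terms $\ell$ sum to $O(\Phi(S))$, because $\ell\le R$ and $\ell\le2\Phi(S)$. The terms $E/n$ sum to at most $2\Phi(S)$. A move between runs has length
$$\|z-z'\|\le\|\bar z-\bar z'\|+\sqrt2R\le(1+\sqrt2)\,\omega(z,z'),$$
so these moves also total $O(\Phi(S))$.

Each sweep has at most $|S|$ jobs, $2n$ lanes and $n+\lceil|S|/n\rceil$ slots. The computation is therefore polynomial. ∎

### C. Proof of the Search Guarantee

Assumption III.1 holds throughout this subsection. We first bound what fusion can achieve.

**Lemma V.7 (Fused sensing).** *Fix a plan and $L\ge r_n$. Let $S$ be the set of stations whose patches contain a cell sensed by time $L$. Then $\Phi(S)=O(\Pi L)$. If the plan is connected, then $\Phi(S)=O(L)$.*

*Proof.* Every sensed cell is within $r_n$ of an agent, so $\operatorname{rad}(S)\le3L$. Let $\rho_i(y)$ be the distance from $y$ to the path of agent $i$ up to time $L$. Let $\Gamma$ consist of these paths and a shortest segment from each sensed cell to their union. The set $\Gamma$ is connected and lies in the disc $B(o,2L)$.

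If $y$ lies on the segment from a sensed cell $q$, then $\|y-q\|\le\min_i\rho_i(q)$. Hence $\rho_i(y)\le2\rho_i(q)$ for all $i$, and (1) gives $\sum_ig(\rho_i(y)/2)\ge1$. This also holds on the paths, since $g(0)=1$. With $\psi(s)=g((s-a)_+/2)$, we obtain
$$\sum_i\psi(\rho_i(y))\ge1\qquad\text{whenever }\operatorname{dist}(y,\Gamma)\le a.$$

The set $\{y\in B(o,3L):\rho_i(y)\le s\}$ has area at most $\min\{2Ls+\pi s^2,\,9\pi L^2\}\le12Ls$. Integrating over the level sets of the non-increasing function $\psi$ shows that the $a$-neighborhood of $\Gamma$ has area at most
$$12nL\int_0^\infty\psi(s)\,ds\le12(1+2A)\,nLa.$$

A maximal $2a$-separated subset of $\Gamma$ containing $o$ therefore has $O(nL/a)$ points. Since $\Gamma$ is connected, edges of length at most $4a$ connect this subset. Each station of $S$ is within $3a$ of one of its points, and each such point has $O(1)$ stations that close. Thus $\operatorname{mst}(S)=O(nL)$.

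If the plan is connected, $S$ lies within $R+r_n+a\le(A+2)R$ of the path of agent 1. Lemma V.5 then gives $\Phi(S)=O(L)$.

In general, split a tour of $S$ of length $O(nL)$ into $n$ equal arcs. Unconstrained agents reach and trace these arcs in time $O(L)$. By Theorem V.3(i), a chain visits $S$ in time $O(\Pi L)$. Theorem V.6 gives $\Phi(S)=O(\Pi L)$. ∎

The next lemma shows that random delays cost a factor independent of $n$. It relies on workers waiting only for their neighbors.

**Lemma V.8 (Random pauses).** *Run Algorithm 2 on a set $S$ of stations, with independent pauses $\xi_z\ge0$ at the stations $z\in S$. If $\mathbb E e^{\xi_z/(4Aa)}\le2$ for all $z$, the expected duration is $O(\Phi(S)+a)$.*

*Proof.* The case $S\subseteq\{o\}$ is immediate. Otherwise, consider one pass. Start from the slot that finishes last, and repeatedly step back to the prerequisite slot that finished last. This gives $H$ slots, each in the same lane as the next or an adjacent one, whose durations sum to the time spent in slots $1,\dots,H$.

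Consecutive anchors in this sequence are $O(h)$ apart, and each job has length at most $h$. So the stations served in these slots form a sequence of distinct points with polygonal length $O(hH)$.

Stations are $a$-separated. There is therefore an absolute constant $\gamma$ such that $\sum_{z'\ne z}e^{-\gamma\|z-z'\|/a}\le1/4$ for every station $z$. Define
$$Z=\max\Big(\frac1{4Aa}\sum_i\xi_{z_i}-\frac\gamma a\sum_i\|z_{i+1}-z_i\|\Big),$$
where the maximum is over all sequences of distinct stations in the current run, including the empty sequence. The run has $N=O((1+\ell/a)^2)$ stations. Bounding the maximum by a sum and using independence,
$$\mathbb Ee^Z\le1+N\sum_{i\ge1}2^i4^{1-i}=1+4N.$$
Hence $\mathbb EZ\le\log(1+4N)=O(1+\ell/a)$.

The pauses in the selected slots total at most $4AaZ+O(hH)$. The pass therefore has expected duration $O(a+hH)=O(a+\ell+E/n)$, where $E$ is the length of the run. Each sweep has at most 34 passes. Summing over runs as in Theorem V.6, and using $a\le R$, proves the claim. ∎

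**Theorem V.9 (Search under every prior).** *In a convex planar region, under Assumption III.1, Algorithm 3 maintains a chain and $\phi(p,t)\to1$ almost surely. Each phase is planned in time polynomial in $n$ and $c$. There is a constant $C$, depending only on $A$, such that for every $\eta\in(0,1)$,*
$$\mathbb E\tau\le C\,(\sigma_{\rm conn}+r_n)+\frac\Delta\beta\log\frac c{\sqrt\eta},\tag{6}$$
$$\mathbb E\tau\le C\,\Pi\,(\sigma_{\rm free}+r_n)+\frac\Delta\beta\log\frac c{\sqrt\eta}.\tag{7}$$
*In particular, if $D\le nr_c$, the constant-factor guarantee also holds against planners with unlimited communication range.*

*Proof.* The chain property and running time follow from Lemma V.2, Theorem V.6 and [16]. We prove the rest in five steps.

*Step 1: The benchmark.* Let $V_j$ be the least prior mass outside the patches of a station set $S$ with $\Phi(S)\le L_j$.

Fix a connected planner. Consider its *null run*, in which all reports are independent $\mathrm{Bern}(P_{fa})$ variables. The null run is independent of $p$. It can be coupled with the true run so that their positions agree up to and including the first look at $p$. Thus $\mathbb P(\sigma>L)$ is the expected prior mass that the null run has not sensed by time $L$. Some realization leaves at most this much mass unsensed.

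Apply Lemma V.7 to that realization, and let $C_1$ be its constant. We obtain $V_j\le\mathbb P(C_1\max\{\sigma,r_n\}>L_j)$, which is trivially true when $L_j<C_1r_n$. Summing the geometric series and taking the infimum over planners gives
$$\sum_jL_jV_j\le2C_1(\sigma_{\rm conn}+r_n).\tag{8}$$
The right side is finite, since a gathered team can visit every cell. For unconstrained planners, the same argument bounds the sum by $O(\Pi(\sigma_{\rm free}+r_n))$.

*Step 2: Selection.* Let $U_j$ be the prior mass outside the patches of $S_j$, with $U_{-1}=1$. A set attaining $V_j$ lies on a feasible orienteering path in phase $j$. If the currently unselected mass is $U$, that path has prize at least $U-V_j$. Each call therefore multiplies $(U-V_j)_+$ by at most $7/8$. Since $(7/8)^{16}<1/8$,
$$U_j\le V_j+U_{j-1}/8.\tag{9}$$
Each call in phase $j$ returns a set with $\Phi\le3L_j$. By subadditivity, $\Phi(S_j)\le96L_j$.

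*Step 3: Tests.* At an empty cell, $\mathbb E\sqrt\Lambda=e^{-\beta i}$ after $i$ looks. The cell is then uncleared with probability at most $4e^{-\beta i}$. By a union bound and (A3), the duration $\xi$ of a test of an empty patch satisfies
$$\mathbb P(\xi>Aa+y)\le e^{-\beta y/\Delta}\le e^{-y/(Aa)}\qquad(y\ge0).$$
Hence $\mathbb Ee^{\xi/(4Aa)}\le\frac43e^{1/4}<2$. Reports from empty cells have the same law in every configuration. They can therefore be drawn in advance, with a separate stream for each cell and test. So these durations are independent of each other and of earlier phases.

At the target, one look multiplies $1/\Lambda$ by a factor with conditional mean
$$P_d\frac{P_{fa}}{1-\delta}+(1-P_d)\frac{1-P_{fa}}\delta.$$
This equals one at $P_d=1-\delta$ and decreases in $P_d$. Thus $1/\Lambda$ is a nonnegative supermartingale. By Ville's inequality, a test clears the target with conditional probability at most $1/16$.

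*Step 4: Time outside the target's tests.* Let $P_j$ be the probability that phase $j$ starts. For it to end, the target's station must be absent from $S_j$ or the target must be cleared. Therefore
$$P_0=1,\qquad P_{j+1}\le U_j+P_j/16.\tag{10}$$
Multiply (9) by $L_j$ and (10) by $L_{j+1}$. Summing over finite ranges and passing to the limit gives
$$\tfrac34\sum_jL_jU_j\le\frac a8+\sum_jL_jV_j,\qquad \tfrac78\sum_jL_jP_j\le a+2\sum_jL_jU_j.\tag{11}$$

Condition on $p$ and on the history at the start of phase $j$. Let $T_j$ be the duration that the phase would have if the test at the target's station took no time. By Lemma V.8, its conditional mean is $O(L_j)$.

A finite pause delays the schedule by at most its own length. If the target's test never ends, it starts within time $T_j$. In either case, at most $T_j$ time is spent in the phase while that test is not running. By (8) and (11), the expected total of this time over all phases is
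$$O\Big(\sum_jL_jP_j\Big)=O(\sigma_{\rm conn}+r_n).\tag{12}$$
It is likewise $O(\Pi(\sigma_{\rm free}+r_n))$.

In particular, $P_j\to0$. Tests of empty patches end almost surely, so almost surely some test at the target continues forever. By [1, Theorem V.4(i)], sensing the target infinitely often implies $\phi(p,t)\to1$ almost surely.

*Step 5: Time inside the target's tests.* Fix $p$ and $q\ne p$. Lemmas V.1 and V.2 of [1] state that $\sqrt{\phi(q,t)/\phi(p,t)}\,e^{B_t}$ is a nonnegative martingale, where $B_t$ is at least $\beta$ times the number of looks at $p$. Optional stopping at the time $t_i$ of the $i$th look at $p$ gives
$$\mathbb E\Big[\sqrt{\phi(q,t_i)/\phi(p,t_i)}\ \Big|\ p\Big]\le e^{-\beta i}\sqrt{\phi(q,0)/\phi(p,0)}.$$
If $\phi(p,t_i)<1-\eta$, the square roots on the left sum over $q\ne p$ to more than $\sqrt\eta$.

Let $\nu$ be the number of looks at $p$ up to time $\tau$. Markov's inequality and averaging over $p$ give
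$$\mathbb P(\nu>i)\le\frac{e^{-\beta i}}{\sqrt\eta}\Big(\sum_q\sqrt{\phi(q,0)}\Big)^2\le\frac c{\sqrt\eta}\,e^{-\beta i}.$$
Hence $\mathbb E\nu\le1+\big(1+\log(c/\sqrt\eta)\big)/\beta$. The target's tests occupy at most $\Delta\nu$ time before $\tau$, and $\Delta(1+1/\beta)\le Aa\le Ar_n$. Adding this to Step 4 proves (6) and (7). ∎

**Remark V.1 (Scope and limitations).** *Motion.* We do not enforce the minimum separation used in [1], and our proofs use convexity of $X$. *Benchmark.* Theorem V.9 charges a competing planner until it first senses the target. It makes no comparison with rules that stop earlier by elimination or by abandoning unlikely cells. *Stopping.* The rule of [1], which stops when any belief reaches $1-\eta$, fires no later than $\tau$ and errs with probability at most $\eta$ under the prior. *Computation.* Schedules are computed centrally, and the constants are large and not optimized. We make no claim about the gradient planner of [1].

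## VI. EXAMPLES

These examples are computed by hand. We report no simulations.

### A. Unfolding a Grid of Hot Spots

Place $v^2$ jobs at each lattice point $v(i,j)$, $0\le i,j<v$, and take $K=[v^2]^2$. Assign the block $v(i,j)+[v]^2$ to hot spot $(i,j)$. This assignment is monotone in each coordinate, so it solves (2). The unfolded jobs form the blocks $2v(i,j)+[v]^2$.

In the resulting schedule, $v$ workers spend $v$ slots at each hot spot of a row, and another $v$ lanes bridge each gap. The chain then takes $v$ slots to reach the next row. With $2v^2$ lanes, all $v^4$ jobs are completed within $2v^2$ slots. This is the bunching and stretching required by the example in Section I.

### B. The Parameters of [1]

The simulations in [1] use quadratic variance, single-agent sensing radius $0.15$, $r_c=0.1$, mesh spacing $0.025$, $\Delta=0.006$ and $\beta\approx2.29$. Take $a=0.1$. Then $\int g<0.31$ and $M\le81$, and the left side of (A3) is below $0.022$. Assumption III.1 therefore holds with $A=3.1$ for every team size, map size and positive prior.

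For $n=10$, $c=40{,}000$ and $\eta=0.01$, the radius $r_n$ corresponds to about 79 steps. The logarithmic term in (6) is under six steps.

## VII. CONCLUSION

For point agents with a common start in a convex region, the worst-case slowdown of a connected replay is $\Theta_d(\min\{n,1+D/(r_cn^{1/(d-1)})\})$. In the plane, it is bounded whenever the outstretched team can span the region, however unevenly the work is distributed. The same assignment-based construction gives constant-factor optimal planar tours. Under local sensor conditions, it also gives a search planner that is within a constant factor of the optimal first-look time for every positive prior, up to the additive terms in (6). Whether the touring and search guarantees survive a fixed minimum separation between agents remains open.
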